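# Optimal information capacity of symmetric networks with sparsely coded memory states and retrieval by energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric network of $n$ binary neurons stores random patterns with $k$ active neurons, where $k=n^{o(1)}$ is at least of order $\ln n$. A cue reveals a fraction $\rho<1$ of the active neurons of a pattern, and the completions of the cue are judged by their energy. At every finite positive load per synapse we determine the least correction information that any real symmetric matrix can leave. It is measured either by the worst-case rank of the correct pattern or by its mean log-likelihood. The optimum is attained by a local rule, the logarithm of the Hebb matrix. For $k/\ln n\to\infty$ the resulting capacity is $(1+\rho)/(4\ln2)$ bits per synapse. In this range and under these criteria, the information capacity $1/(4\ln2)$ found by Palm and Sommer for the Hebb rule is therefore a bound for all symmetric learning rules, and a linear law joins it to Gardner's value $1/(2\ln2)$. The best choice of $k$ gives about $0.4185(1+\rho)$ bits per synapse.

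## 1. Introduction

Can a learning rule make more information accessible in an autoassociative memory than the Hebb rule does? And must the accessible information be only half of what can be made stable? Both questions arise from the work of Palm and Sommer [1]. They distinguished the pattern capacity, which requires the memories to be stable, from the information capacity, which also requires them to stand out from all other states. For sparse patterns they obtained $1/(2\ln2)$ and $1/(4\ln2)$ with the Hebb rule, and $\ln2$ and $\frac12\ln2$ with the clipped Hebb rule [2].

The first of these numbers has a meaning beyond the Hebb rule, since it is the sparse limit of Gardner's optimum over all synaptic matrices [3]. For the information capacity a general bound has been given for local rules [4], but we know of no sharp bound for arbitrary matrices. Gardner's problem separates into one problem for each neuron. Spurious states involve all neurons together, and the matrix may be tuned against each of the $\binom nk$ candidates.

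We obtain such a bound for symmetric networks whose states are judged by their energy, and we show that it is attained. The result covers cues of every relative size $\rho\in[0,1)$. Recognition without a cue and completion of an almost perfect cue are the two ends of one formula, and the factor two between them persists under optimal learning.

Section 2 defines the retrieval criteria and states the theorem. Section 3 reduces the bound for all matrices to the construction of one random set. Section 4 analyses the optimal rule and constructs this set. Earlier work and the limits of the result are discussed in section 5. Four auxiliary propositions are proved in the appendix.

### 1.1. The model

We identify a state with its set of active neurons. Let $\mathcal M_k$ be the family of $k$-subsets of $\{1,\dots,n\}$ and let $N=\binom nk$. The memories $S=(\xi^1,\dots,\xi^M)$ are independent and uniform in $\mathcal M_k$. Throughout, $n\to\infty$ with

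$$k=n^{o(1)},\qquad \frac{k}{\ln n}\to a\in(0,\infty],\qquad \frac{Mk\ln n}{n^2}\to b\in(0,\infty).\tag{1.1}$$

Then $\ln N\sim k\ln n$, and the load $M\log_2N/n^2$ tends to $b/\ln2$ bits per synapse. As in [1], we count $n^2$ synapses.

A symmetric matrix $J$ assigns a real number $J_e$ to each pair $e=\{i,j\}$. It may depend on $S$ in any way. The energy of a state $x$ is $-Q(x)$, where

$$Q(x)=\sum_{e\subset x}J_e.$$

On $\mathcal M_k$, individual thresholds and self-couplings can be absorbed into $J$, and so can a temperature.

The Hebb matrix is $c_e=\sharp\{\mu:e\subset\xi^\mu\}$. Its entries have mean

$$\lambda=M\binom k2\Big/\binom n2\sim \frac{bk}{\ln n}.$$

The *logarithmic Hebb rule* is

$$J_e=\ln(c_e/\lambda).\tag{1.2}$$

We calculate with $\ln0=-\infty$. A sufficiently negative real number gives the same conclusions.

## 2. Retrieval criteria and optimal capacities

Fix $\rho\in[0,1)$ and put $\ell=\lfloor\rho k\rfloor$. A *task* $(\mu,K)$ consists of a memory and a cue $K\subset\xi^\mu$ with $\ell$ neurons. Its *completions* are the states $x\in\mathcal M_k$ that contain $K$. Its *rivals* are the completions with $Q(x)\ge Q(\xi^\mu)$, including $\xi^\mu$ itself.

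We measure the information still missing after retrieval in two ways:

$$R_\rho(J)=\max_{(\mu,K)}\ \ln\sharp\{\text{rivals of }(\mu,K)\},\tag{2.1}$$

$$H_\rho(J)=\operatorname*{mean}_{(\mu,K)}\ \ln z(\mu,K),\qquad z(\mu,K)=\sum_{x\in\mathcal M_k,\ x\supset K}e^{Q(x)-Q(\xi^\mu)}.\tag{2.2}$$

The first is the information needed to locate the memory in a list of completions ordered by energy. The second is the mean code length of the memory under the Gibbs distribution with the cue clamped. It allows occasional retrieval errors. For $\rho=0$ it is the quantity minimized by Boltzmann machine learning on $\mathcal M_k$.

Following [1], we call retrieval *faithful* if the total correction information is $o(n^2)$. This means $R_\rho=o(\ln N)$, or $H_\rho=o(\ln N)$, respectively. The *capacity* $C(\rho)$ is the supremum of the loads $b/\ln2$ at which some matrix is faithful with probability tending to one.

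For a Poisson variable $X$ with mean $\lambda$ put

$$D(\lambda)=\mathbb E\ln\frac{X+1}{\lambda},\qquad \Phi(\lambda)=\lambda D(\lambda),\qquad\Phi(\infty)=\tfrac12.$$

By proposition 1, $\Phi$ is positive and continuous on $(0,\infty]$. We write $D=D(\lambda)$ and define

$$\beta=\frac{\Phi(ab)}{2b},\qquad g=(1-\rho)\max\{0,\ 1-(1+\rho)\beta\}.\tag{2.3}$$

Thus $kD\sim2\beta\ln n$ and $\binom k2D\sim\beta\ln N$.

**Theorem.** *Assume (1.1), and fix $\rho\in[0,1)$ and $\delta>0$. The following statements hold with probability tending to one.*

*(i) Every real symmetric matrix satisfies $R_\rho(J)\ge(g-\delta)\ln N$ and $H_\rho(J)\ge(g-\delta)\ln N$.*

*(ii) The rule (1.2) satisfies $R_\rho(J)\le(g+\delta)\ln N$ and $H_\rho(J)\le(g+\delta)\ln N$.*

*(iii) If $(1+\rho)\beta>1$, then under (1.2) every rival of every task $(\mu,K)$ shares at least $(1-\delta)k$ neurons with a memory. For $\rho>0$ it shares that many with $\xi^\mu$.*

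*(iv) If $\beta>1$, there is a global threshold for which the McCulloch–Pitts network with weights (1.2) and zero diagonal has at most $N^\delta$ fixed points in $\mathcal M_k$, among them at least $(1-\delta)M$ memories.*

Part (i) is the main assertion. Together with (ii) it shows that faithful retrieval is possible, under either criterion, exactly when $2b\le(1+\rho)\Phi(ab)$. Hence

$$C(\rho)=\frac{1+\rho}{4\ln2}\qquad\text{for }a=\infty,\tag{2.4}$$

$$\sup_a C(\rho)=\frac{1+\rho}{2\ln2}\,\sup_\lambda\Phi(\lambda).\tag{2.5}$$

Numerically, $\Phi$ has its maximum $0.5802$ at $\lambda=1.34$. This gives $0.4185(1+\rho)$ in (2.5), at $a=4.6/(1+\rho)$.

Before retrieval, $(1-\rho+o(1))\ln N$ nats are missing from each task. The largest possible information gain, in bits per synapse, therefore tends to

$$\frac{b\,(1-\rho-g)}{\ln2}=\frac{1-\rho}{\ln2}\,\min\Big\{b,\ \frac{1+\rho}2\,\Phi(ab)\Big\}.\tag{2.6}$$

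## 3. An explicit obstruction to retrieval

We first fix some conventions. An event holds *overwhelmingly* if its failure probability decreases faster than every power of $n$. We write $s\approx t$ for $s=t(1+O(n^{-\kappa}))$, uniformly in the objects concerned. Here $\kappa>0$ is a constant that may change from line to line. Put

$$\Lambda=\big\lceil\lambda k/\sqrt{\ln k}\,\big\rceil.$$

For large $n$ we have $\lambda\le k$ and $\Lambda\le\lambda k$, so both are $n^{o(1)}$. The tail bound $(e\lambda/\Lambda)^\Lambda$ shows that overwhelmingly all $c_e\le\Lambda$. For a set $Y$, let $\operatorname{osc}(Y)$ be the difference between the largest and the smallest $J_e$ with $e\subset Y$.

A quadratic energy sees only pair frequencies. We therefore look for many false completions whose pair frequencies are those of the memories. Two spare neurons will absorb the errors in these frequencies.

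Put $k_1=\ell+4$ and $k_2=k+2-k_1$. For given $S$, a *decoy with bound $p$* is a random experiment of the following kind, whose probabilities we denote by $\Pr$. The index $\mu$ is uniform, and $A$ is a uniform $k_1$-subset of $\xi^\mu$. On an event $\mathcal G$ with $\Pr(\mathcal G)\ge1-n^{-10}$, a $k_2$-set $B$ disjoint from $\xi^\mu$ is chosen. With $Y=A\cup B$ we require

$$\Pr(\mathcal G,\ e\subset Y)\approx\frac{c_e}{M}\binom{k+2}2\Big/\binom k2\qquad\text{for every pair }e,\tag{3.1}$$

$$\Pr(\mathcal G,\ B=B_0\mid\mu,A)\le p\qquad\text{for all }\mu,A,B_0.\tag{3.2}$$

We also use a property of $S$ that holds with probability tending to one by proposition 4: for every $J$ there is a number $t$ with

$$\sum_ec_e|J_e-t|\le k^4\Lambda\sum_\mu\operatorname{osc}(\xi^\mu).\tag{3.3}$$

**Lemma.** *If $S$ satisfies (3.3) and has a decoy with bound $p$, then for large $n$ and every $J$,*

$$R_\rho(J)\ge\ln(1/p)-13\ln n,\qquad H_\rho(J)\ge(1-o(1))\big(\ln(1/p)-3\ln n\big).$$

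*Proof.* Subtracting a constant from $J$ changes no energy difference in $\mathcal M_k$, so we may take $t=0$. Let $\bar Q(Y)$ and $Q^*(Y)$ be the mean and the maximum of $Q$ over the $k$-subsets of $Y$.

These subsets are the complements of the $d=\binom{k+2}2$ pairs in $Y$. The linear map from $(J_e)_{e\subset Y}$ to their $Q$-values is therefore the disjointness matrix of these pairs. This is the adjacency matrix of a Kneser graph, with eigenvalues $\binom k2$, $-(k-1)$ and $1$. So the vector of centred $Q$-values has Euclidean norm at least that of the centred $J$-values, which is at least $\operatorname{osc}(Y)/2$. The largest entry of a centred vector is at least its $\ell^1$-norm divided by $2d$. Hence

$$Q^*(Y)-\bar Q(Y)\ge \operatorname{osc}(Y)/(4d)\ge k^{-3}\operatorname{osc}(Y).\tag{3.4}$$

Choose a $k$-set $x\subset Y$ as follows. With probability $k^{-3}$ take a maximizer of $Q$, and otherwise take a uniform $k$-subset. Let $\mathcal G'\subset\mathcal G$ be any event of the decoy experiment with $\Pr(\mathcal G')\ge1-2n^{-10}$. We claim that

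$$\mathbb E\,[\,Q(x)-Q(\xi^\mu)\mid\mathcal G'\,]\ge0.\tag{3.5}$$

The nonzero probabilities in (3.1) are at least of order $1/M\ge n^{-2}$. So (3.1) persists under conditioning on $\mathcal G'$, and each $\mu$ keeps probability $\approx1/M$. The conditional means of $\bar Q(Y)$ and of $Q(\xi^\mu)$ thus both have the form

$$\frac1M\sum_ec_eJ_e\big(1+O(n^{-\kappa})\big).$$

By (3.3) they differ by at most $n^{-\kappa+o(1)}\omega$, where $\omega=M^{-1}\sum_\mu\operatorname{osc}(\xi^\mu)$.

The set $A$ contains any two prescribed pairs of $\xi^\mu$ with probability at least $k^{-4}$. So the conditional mean of $\operatorname{osc}(Y)$ is at least $k^{-4}\omega/2$. By (3.4), the occasional choice of a maximizer gains at least $k^{-10}\omega/2$. Since $k=n^{o(1)}$, this proves (3.5).

*The bound on $R_\rho$.* Every $k$-subset of $Y$ contains one of the at most $k^4$ cues inside $A$, and it determines $Y$ up to $n^2$ choices. The probability that $\mathcal G$ holds and $Q^*(Y)\ge Q(\xi^\mu)$ is therefore at most $k^4n^2e^{R_\rho}p$. If this were at most $n^{-10}$, we could take for $\mathcal G'$ the part of $\mathcal G$ on which $Q^*(Y)<Q(\xi^\mu)$. That contradicts (3.5).

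*The bound on $H_\rho$.* Choose $K$ uniformly among the $\ell$-subsets of $x\cap A$. Let $\nu$ be the law of $(\mu,K,x)$ given $\mathcal G$, and let $\pi$ be the reciprocal of the number of tasks. The count just made gives $\nu(\mu,K,x)\le\pi n^3p$.

If $x$ were always uniform in $Y$, then $K$ would be uniform in $A$ by symmetry. Our choice multiplies the probability of each $x$ by at most $1+k^{-3}d$. Hence $\nu(\mu,K)\le(1+o(1))\pi$.

The relative entropy of $\nu$ with respect to the distribution $\pi e^{Q(x)-Q(\xi^\mu)}/z(\mu,K)$ is non-negative. With (3.5), this gives $\mathbb E_\nu\ln z\ge-\ln(n^3p)$. Since $\ln z\ge0$, the left side is at most $(1+o(1))H_\rho(J)$. □

## 4. Calculation of the optimal correction information

In this section we use the *Poisson model*, in which the states of $\mathcal M_k$ are stored with independent Poisson multiplicities of mean $M/N$. It has exactly $M$ memories with probability at least $1/(3\sqrt M)$. Overwhelming events therefore remain overwhelming in the original model. By Mecke's formula, the expected number of memories with a given property is $M$ times the probability that one added uniform memory has it.

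### 4.1. The logarithmic Hebb rule

Fix a set $x$ of at most $k+1$ neurons. The *trace* of a memory $\xi$ is $\xi\cap x$. The numbers $m_T$ of memories with trace $T$ are independent Poisson variables. For $|T|\ge2$ their means are at most $\lambda(k/n)^{|T|-2}$. For $|T|=2$ the mean is some $\lambda'\approx\lambda$. The excess $\mathcal E=\sum_{|T|\ge3}(|T|-2)m_T$ satisfies

$$\mathbb E\,n^{\mathcal E/2}\le\exp\Big[\sum_{t\ge3}(k+1)^t\lambda\,(k/\sqrt n)^{t-2}\Big]\le2.\tag{4.1}$$

In particular, $\mathcal E\le\sqrt k$ overwhelmingly.

Fix $\eta>0$ with $\eta<\min\{b/4,1/2\}$, and with $\eta<\rho$ if $\rho>0$. Call a trace *large* if it has more than $\eta k$ neurons. Let $c'_e$ count the memories that contain $e$ and whose trace is not large. For $3\le t\le\eta k$ we have

$$\binom t2\Big/\lambda\le\frac t6\ln n\le\frac{t-2}2\ln n.$$

Average first over the $m_T$ with $|T|=2$, use $1+y\le e^y$, and apply (4.1). For every set $E$ of pairs in $x$ this gives

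$$\mathbb E\prod_{e\in E}\frac{c'_e}{\lambda}\le\mathbb E\,n^{\mathcal E/2}\le2.\tag{4.2}$$

**Energies inside memories.** For each fixed $\varepsilon>0$, overwhelmingly any two memories share at most $\sqrt k+2$ neurons and

$$\Big|Q(T)-\binom{|T|}2D\Big|\le\varepsilon\ln N\qquad\text{for all }\mu\text{ and all }T\subset\xi^\mu.\tag{4.3}$$

To see this, let $x$ be an added memory. The bound $\mathcal E\le\sqrt k$ for the other memories gives the statement on overlaps. It also shows that their traces of size at least three add at most $3\mathcal E^2\le3k$ to $Q(T)$. Without these traces, $Q(T)$ is a sum of independent terms $\ln((1+m_e)/\lambda)$. Since $k^2/\lambda=O(\ln N)$, proposition 1 bounds the probability of a deviation $\frac\varepsilon2\ln N$ by $N^{-\kappa}$. A union bound over $2^kM=N^{o(1)}$ choices proves (4.3).

**The partition sum.** Assume these properties. A state $x\in\mathcal M_k$ then has at most $2/\eta$ large traces $T_1,\dots,T_r$. They are distinct, and the numbers $\rho_j=|T_j|/k$ have sum $\sigma\le1+o(1)$. Only $O(k)$ pairs lie in more than one $T_j$, and each has $J_e\ge-\ln\lambda$. Let $E$ be the set of pairs of $x$ that lie in no $T_j$. By (4.3),

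$$e^{Q(x)}\le N^{\beta\sum_j\rho_j^2+O(\varepsilon)}\prod_{e\in E}\frac{c'_e}\lambda.$$

There are $N^{1+o(1)}$ choices of $x,T_1,\dots,T_r$. The prescribed large traces all occur with probability at most $N^{-\sigma+o(1)}$, independently of $c'$. We sum over the choices, take expectations with (4.2), and use Markov's inequality with a factor $N^\varepsilon$.

For $\theta\in(\rho,1]$, let $\mathcal X_\theta$ consist of the states whose largest overlap with a memory lies between $\ell$ and $\theta k$. Such states have $\sigma\ge\rho-o(1)$ and $\sum_j\rho_j^2\le\sigma\min(\sigma,\theta)$. Hence, overwhelmingly,

$$\sum_{x\in\mathcal X_\theta}e^{Q(x)}\le N^{F(\theta)+O(\varepsilon)},\qquad F(\theta)=\max_{\rho\le\sigma\le1}\big[1-\sigma+\beta\sigma\min(\sigma,\theta)\big].\tag{4.4}$$

**Proof of (ii) and (iii).** By convexity,

$$F(1)=\max\{\beta,\ 1-\rho+\beta\rho^2\}=\beta+g.$$

All completions lie in $\mathcal X_1$, and $e^{Q(\xi^\mu)}\ge N^{\beta-2\varepsilon}$ by (4.3). So every task has $z(\mu,K)\le N^{g+O(\varepsilon)}$. The number of its rivals is at most $z(\mu,K)$, which proves (ii).

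Suppose that $(1+\rho)\beta>1$. Then $1-\sigma+\beta\sigma^2<\beta$ for $\rho\le\sigma<1$, and the bracket in (4.4) equals $\beta\theta$ at $\sigma=1$. So $F(1-\delta)<\beta$ for small $\delta$. For sufficiently small $\varepsilon$, no rival lies in $\mathcal X_{1-\delta}$. If $\rho>0$, take $\delta<\rho$. A memory close to a rival of $(\mu,K)$ then shares more than $\sqrt k+2$ neurons with $K$, so it is $\xi^\mu$. This proves (iii).

**Proof of (iv).** Let a neuron fire when its input is at least $\Theta=(1-\varepsilon)(k-1)D$, where $\varepsilon<1/2$. A fixed point in $\mathcal M_k$ has $Q(x)\ge k\Theta/2$. By (4.4) with $\rho=0$ there are at most $N^{O(\varepsilon)}$ such states.

Consider an added memory $\xi$. An active neuron receives at least a sum of $k-1$ independent terms $\ln((1+m_e)/\lambda)$. By proposition 1 it fails to fire with probability $O(n^{-\kappa})$. For a silent neuron $j$, apply (4.1) and (4.2) to $\xi\cup\{j\}$. Up to an overwhelmingly small term, it fires with probability at most $2e^{-\Theta}=o(1/n)$.

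Each of these events depends only on the traces of size at least two on at most $k+1$ neurons. By Le Cam's Poisson approximation, its probability changes by at most $n^{-2+o(1)}$ in the original model. The expected number of unstable memories is therefore $o(M)$, and (iv) follows.

### 4.2. Arbitrary symmetric matrices

For (i) we may assume $\Delta:=1-(1+\rho)\beta>0$. Fix $0<\varepsilon<\Delta/4$ and put

$$\tau=n^{2\beta\rho+\varepsilon},\qquad v=n^{1-\varepsilon}/\tau,\qquad u=\big\lceil n^{\beta(1-\rho)+\varepsilon}\big\rceil.\tag{4.5}$$

Then $\tau\le n^{1-3\varepsilon}$ and $v/u\sim n^{\Delta-3\varepsilon}$. For a set $A$ and a neuron $j\notin A$ define

$$r_e=\frac{\min(c_e,\Lambda)}{\lambda},\qquad W_A(j)=\prod_{i\in A}r_{ij},\qquad\hat W_A(j)=\min\{W_A(j),\tau\}.$$

We construct a decoy in two stages. The first selects about $v$ neurons that fit $A$ as well as members of the same memory would. The second finds among them $k_2$ neurons that fit each other equally well. In the Poisson model we give each memory the mass $1/M$. This becomes the uniform distribution on returning to exactly $M$ memories.

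**First stage.** Choose $\mu$ and $A$ as in section 3. Include each $j\notin\xi^\mu$ in a set $V$, independently, with probability

$$\frac vn\,\hat W_A(j)\le n^{-\varepsilon}.$$

For a pair $e\subset V$, let $X_e$ count the memories that are disjoint from $A$ and meet $V$ exactly in $e$.

**Second stage.** For the moment, fix an added memory and its subset $A$, and regard the other memories as random. Proposition 3 and symmetry give $\mathbb E\hat W_A(j)\approx1$, so $\mathbb E|V|\approx v$.

The size $|V|$ is a function of the multiplicities and of independent uniform variables used for the inclusions. Changing one of these variables changes $|V|$ by at most $k$. The event $j\in V$ is forced by one uniform variable and at most $k\Lambda$ multiplicities. Talagrand's inequality (A.1) gives $|V|\approx v$ overwhelmingly.

The set $V$ does not depend on the memories disjoint from $A$. Given $V$, the $X_e$ are therefore independent Poisson variables with a common mean

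$$\lambda\big(1-O(k(k+|V|)/n)\big)\approx\lambda.$$

Let $\mathcal G$ be the event that $|V|\approx v$ and that the distribution of proposition 2 exists for these $X_e$. On $\mathcal G$, draw $B$ from that distribution. By Mecke's formula and Markov's inequality, overwhelmingly $S$ is such that $\mathcal G$ fails with $\Pr$-mass at most $n^{-10}$. Proposition 2 gives (3.2) with

$$p=n\,(2u/v)^{k_2-2}=N^{-(1-\rho)(\Delta-3\varepsilon)+o(1)}.\tag{4.6}$$

**Pair frequencies.** We show that overwhelmingly, for all pairs,

$$\Pr(e\subset A)\approx r_e\,\frac{k_1(k_1-1)}{n^2},\tag{4.7}$$

$$\Pr(i\in A,\ j\in V)\approx r_{ij}\,\frac{k_1v}{n^2},\tag{4.8}$$

$$\mathbb E_{\Pr}\big[X_e1_{e\subset V}\big]\approx c_e\,\frac{v^2}{n^2}.\tag{4.9}$$

The left side of (4.7) equals $c_e\binom{k_1}2/\big(M\binom k2\big)$, which proves that formula. For the other two we use Chernoff's bound: a sum over a Poisson process, with terms in $[0,t]$ and mean at least $tn^\kappa$, is overwhelmingly $\approx$ its mean.

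The left side of (4.8) is $v/(nM)$ times

$$\sum_{\mu:\ j\notin\xi^\mu}\ \operatorname*{mean}_{A\subset\xi^\mu}\ 1_{i\in A}\,\hat W_A(j).$$

Condition on the memories that contain $j$. This fixes the function $A\mapsto\hat W_A(j)$, while the memories in the sum still form a Poisson process. Write $W_A(j)=r_{ij}W_{A\setminus\{i\}}(j)$, and note that $r_{ij}\le k$. By proposition 3 the conditional mean of the sum is $\approx r_{ij}Mk_1/n$. If $r_{ij}=0$, the sum vanishes. Otherwise its mean is at least $n^{1-o(1)}$ and its terms are at most $\tau$. This proves (4.8).

For (4.9), let $e=\{j,j'\}$ and condition on the memories that meet $e$. Then $\Pr(e\subset V)$ is $v^2/(n^2M)$ times

$$\sum_{\mu:\ e\cap\xi^\mu=\emptyset}\ \operatorname*{mean}_{A\subset\xi^\mu}\ \hat W_A(j)\hat W_A(j').$$

The terms are at most $\tau^2$, and by proposition 3 the conditional mean is $\approx M=n^{2-o(1)}$. So $\Pr(e\subset V)\approx v^2/n^2$.

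Let $\Gamma$ be the union of $e$ and the memories containing $e$. It has at most $k\Lambda$ neurons. By proposition 3, the same calculation applies with the additional restriction $A\cap\Gamma=\emptyset$. Given $\mu$, $A$ and $e\subset V$, the probability that $V$ contains another neuron of $\Gamma$ is at most $k\Lambda n^{-\varepsilon}$. We always have $X_e\le c_e$, with equality if $A\cap\Gamma=\emptyset$ and $V\cap\Gamma=e$. This proves (4.9).

The nonzero quantities in (4.7)–(4.9) are at least $n^{-3}$, so the formulas survive restriction to $\mathcal G$. A pair in $Y$ lies in $A$, or joins $A$ to $B$ in one of two directions, or lies in $B$. Inserting the marginals of proposition 2 gives

$$\Pr(\mathcal G,\ e\subset Y)\approx\frac{r_e}{n^2}\big[k_1(k_1-1)+2k_1k_2+k_2(k_2-1)\big]=\frac{r_e\,(k+2)(k+1)}{n^2}.$$

By the definition of $\lambda$, this is (3.1). The lemma and (4.6) now prove (i) when $\varepsilon$ is small enough. The proof of the theorem is complete. □

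## 5. Discussion

### 5.1. Capacity results

The factor $1+\rho$ has a simple interpretation. A completion contains $(1-\rho)k$ unknown neurons, and about $(1-\rho^2)k^2/2$ of its synapses involve one of them. Each unknown neuron is thus tested by $(1+\rho)k/2$ synapses. Without a cue, every synapse is shared by two unknown neurons. With an almost perfect cue, hardly any is shared. Part (i) says that no choice of weights makes a synapse supply more than $D$ nats of evidence on average.

For $k/\ln n\to\infty$, the two ends of (2.4) are the two Hebb values of [1]. The bounds on spurious states in [1] use only the total weight of the synapses inside a state, so energy is the natural criterion for extending them. Equation (2.6) shows that the information gain is at most $(1-\rho^2)/(4\ln2)$ at every load satisfying (1.1). For retrieval by energy, this proves the proposal of [1] that the information capacity bounds the accessible information, and it does so for every symmetric matrix.

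For $k$ of order $\ln n$, the optimum $0.4185$ exceeds both information capacities of [1], which are $0.347$ and $0.361$. By (iv), this improvement also holds under the fixed point criterion used there. Given the fixed points, $S$ can be specified with $O(\delta n^2)$ bits, and $\delta$ is arbitrary.

### 5.2. Relation to other work

Logarithmic weights are known from Bayesian learning [5, 6]. The function $\Phi$ also occurs in the theory of uncoordinated multiple access [7]. The new point here is the matching bound for all matrices.

The closest result of this kind known to us concerns linear heteroassociation of Gaussian vectors, where a sharp threshold over all matrices has been established [8]; see also [9]. There the competitors of an output are the other stored outputs. Here they are all completions of a cue, and their energies depend on the same synapses as those of the memories. For dense patterns, Xie [10] determined when the projection rule has no spurious ground states. Bresler *et al* [11] found the exponents at which random $k$-sets can be reconstructed from the matrix $c$, for fixed $k$.

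For $a=\infty$ and $\rho=0$, our threshold can be written as $\binom n2\sim2M\ln N$. This is the form of the Donoho–Tanner threshold for typical faces of a randomly projected simplex [12]. The projection onto pair frequencies is deterministic, so their theorem does not apply to it.

A decoy is an approximate fractional decomposition of $c$ into cliques, each rooted in a memory. Correcting edge weights inside a slightly larger clique is an idea used by Barber *et al* [13]. Averaging over sampled vertex sets is used in [14]. Fractional decompositions of random graphs into cliques of fixed size are treated in [15, 16], whereas we need growing cliques up to their critical size. The truncated second moment in proposition 2 follows the method used for detecting planted subgraphs [17].

### 5.3. Limits of the result

Part (i) concerns the criteria (2.1) and (2.2). It does not bound asymmetric networks, or dynamics that find a memory in a local minimum while deeper completions exist. In particular, it is not a bound on the fixed point capacity of arbitrary matrices. Nor does it exclude a matrix that succeeds on most tasks by giving the remaining ones extremely small probability.

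Parts (ii) and (iii) allow $o(k)$ wrong neurons and say nothing about the time needed to find a good completion. Activities $k=n^\gamma$ with $\gamma>0$ are not covered.

## Appendix

We use the following form of Talagrand's inequality [18, section 7.7]. Let $Z$ be a function of independent variables that changes by at most $k$ when one variable changes. Suppose that whenever $Z\ge s$, the values of at most $qs$ variables force $Z\ge s$. Then

$$P\big(Z\le s-tk\sqrt{qs}\big)\,P(Z\ge s)\le e^{-t^2/4}.$$

If $Z$ takes values in $\{0,\dots,n\}$ and $q=n^{o(1)}$, it follows that overwhelmingly

$$|Z-\mathbb EZ|\le n^{o(1)}\sqrt{1+\mathbb EZ}.\tag{A.1}$$

**Proposition 1.** *Let $X$ be Poisson with mean $\lambda$, and let $Z=\ln((X+1)/\lambda)$. Then $\mathbb E[(X/\lambda)f(X)]=\mathbb Ef(X+1)$, and*

$$\mathbb Ee^{sZ}\le\exp\big[sD(\lambda)+s^2/\lambda\big]\qquad\text{for }|s|\le1.$$

*The function $\Phi$ is positive and continuous, and it tends to $1/2$ as $\lambda\to\infty$.*

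*Proof.* The first identity follows by shifting the summation index. We have $\mathbb Ee^Z=1+1/\lambda$ and $\mathbb Ee^{-Z}=1-e^{-\lambda}$. The exponential bound follows from

$$e^{sz}\le1+sz+s^2(e^z+e^{-z}-2).$$

Finally, $\Phi(\lambda)=\lambda\,\mathbb E\varphi(X/\lambda)$ with $\varphi(y)=y\ln y-y+1$. We have $0<\varphi(y)\le(y-1)^2$ for $y\ne1$, and $\varphi(y)\sim(y-1)^2/2$ at $1$. The limit follows from the central limit theorem and the uniform integrability of $(X-\lambda)^2/\lambda$. □

Propositions 2 and 3 use the parameters (4.5).

**Proposition 2.** *Let $|V|\approx v$, and let the pairs of $V$ carry independent Poisson variables $X_e$ of mean $\lambda'\approx\lambda$. Overwhelmingly there is a distribution on the $k_2$-subsets $B$ of $V$ such that, for all $e$, $j$ and $B_0$,*

$$\Pr(e\subset B)\approx\frac{X_e}{\lambda}\,\frac{k_2(k_2-1)}{v^2},\qquad \Pr(j\in B)\approx\frac{k_2}v,\qquad \Pr(B=B_0)\le n\Big(\frac{2u}v\Big)^{k_2-2}.$$

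*Proof.* (a) *One block.* Fix a $u$-set $U\subset V$ and a pair $e\subset U$. For $e\subset T\subset U$ put

$$W_T=\prod_{f\subset T,\ f\ne e}\frac{X_f}{\lambda'}.$$

Let $L_e$ be the mean of $W_B$ over the $k_2$-sets $B$ with $e\subset B\subset U$. It has expectation one and does not involve $X_e$. We claim that

$$\mathbb E|L_e-1|=O(n^{-\kappa}).\tag{A.2}$$

Let $P_{B,e}$ be the law with density $W_B$. By proposition 1, it adds one to each $X_f$ with $f\subset B$ and $f\ne e$. Put $\gamma=\beta(1-\rho)+\varepsilon/2$. Call $B$ *regular* if $W_T\le n^{\gamma j}$ whenever $e\subset T\subset B$ and $|T|=j+2$.

Under $P_{B,e}$, the quantity $\ln W_T$ is a sum of at most $j(k_2+1)/2$ independent terms of mean $D(\lambda')$. Its mean is thus at most $j(\gamma-\varepsilon/2+o(1))\ln n$. Proposition 1 with a small fixed $s$ gives

$$P_{B,e}(W_T>n^{\gamma j})\le n^{-\kappa j}.$$

There are at most $k^j$ sets $T$ of this size. Hence the part $\tilde L_e$ of $L_e$ that comes from regular sets has expectation $1-O(n^{-\kappa})$.

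Two uniform sets $B,B'$ containing $e$ share $j$ further neurons with probability at most $(k^2/u)^j$. With $T=B\cap B'$, the expectation of $W_BW_{B'}$ on the event that $B$ is regular is at most

$$\mathbb E\big[W_T^2;\ W_T\le n^{\gamma j}\big]\le n^{\gamma j}.$$

So $\mathbb E\tilde L_e^2\le\sum_{j\ge0}(k^2n^\gamma/u)^j=1+O(n^{-\kappa})$. This proves (A.2). By symmetry it follows that

$$P_{B,e}(L_e>2)=\mathbb E[L_e;\ L_e>2]\le2\,\mathbb E|L_e-1|=O(n^{-\kappa}).\tag{A.3}$$

(b) *Bounded weights.* Call $B\subset U$ *admissible* if $L_f\le2\Lambda$ for every pair $f\subset B$. Give an admissible set the weight

$$w_U(B)=\lambda'\binom{u-2}{k_2-2}^{-1}\prod_{f\subset B}\frac{X_f}{\lambda'},$$

and give the other sets weight zero. Then

$$\sum_{B\supset e}w_U(B)=X_eG_e^U,$$

where $G_e^U$ is the part of $L_e$ that comes from admissible sets. In particular, $0\le G^U_e\le2\Lambda$.

For $1\le t\le\Lambda$, the expectation $\mathbb E[G_e^U\mid X_e=t]$ is the $P_{B,e}$-probability that $B$ is admissible when $X_e=t$. Each $L_f$ is affine in $X_e$ with non-negative coefficients. Its value at $X_e=t$ is therefore at most $\Lambda$ times its value at any $X_e\ge1$. Replace $X_e$ by one plus an independent Poisson variable of mean $\lambda'$. Then $L_f$ has the law it has under $P_{B,f}$. By (A.3) and a union bound over $f$,

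$$\mathbb E[G_e^U\mid X_e=t]\approx1\qquad\text{uniformly for }1\le t\le\Lambda.$$

(c) *Averaging over blocks.* Let $\bar G_e$ be the mean of $G_e^U$ over all $u$-sets $U\supset e$. It is an average of means over

$$m=\big\lfloor(|V|-2)/(u-2)\big\rfloor\ge n^\varepsilon/2$$

blocks that meet only in $e$. Given $X_e$, the terms of each such mean are independent. By convexity of the exponential function, Hoeffding's bound for one such mean also holds for their average [19]. A deviation of $\bar G_e$ by $m^{-1/4}$ from its conditional mean thus has probability at most $2\exp[-\sqrt m/(2\Lambda^2)]$.

So overwhelmingly all $X_e\le\Lambda$, and $\bar G_e\approx1$ whenever $X_e\ge1$. The weights

$$w(B)=\binom{|V|-2}{u-2}^{-1}\sum_{U\supset B}w_U(B)$$

then satisfy $\sum_{B\supset e}w(B)\approx X_e$ for every $e$. Since $w_U(B)\le2\Lambda^2$, they also satisfy

$$w(B)\le2\Lambda^2(u/|V|)^{k_2-2}.$$

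Overwhelmingly $\sum_{e\ni j}X_e\approx\lambda v$ for every $j$. The sets containing $j$ then have weight $\approx\lambda v/(k_2-1)$. The total weight is $\approx\lambda v^2/(k_2(k_2-1))$, which exceeds one. Normalizing $w$ proves the proposition. □

**Proposition 3.** *Overwhelmingly the following holds for every set $I$ of one or two neurons, every $\Gamma\supset I$ with $|\Gamma|\le k\Lambda$, and $h\in\{k_1-1,k_1\}$. The mean of $\prod_{j\in I}W_A(j)$ over the $h$-sets $A$ disjoint from $\Gamma$ is $\approx1$. The sets with $W_A(j)>\tau/k$ for some $j\in I$ contribute $O(n^{-\kappa})$ to this mean.*

*Proof.* For distinct $l,j,j'$, the law of $(c_{lj},c_{lj'})$ is within $O(\lambda k/n)$ in total variation of two independent Poisson variables of mean $\lambda$. Indeed, only memories containing all three neurons affect both entries. Apply (A.1) to the counts

$$\sharp\{l:\ c_{lj}\ge s,\ c_{lj'}\ge t\},\qquad s,t\le\Lambda+1.$$

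Overwhelmingly, the empirical distribution of every pair of columns of $c$ is then within $n^{-1/2+o(1)}$ of this product law.

Let $f$ be a function on the neurons with $0\le f\le n^{o(1)}$ and with mean $\bar f\ge1/2$. Sample $h$ neurons independently, either uniformly or with probabilities proportional to $f$. In both cases they are distinct and avoid $\Gamma$ with probability $1-n^{-1+o(1)}$. Consequently

$$\operatorname*{mean}_A\ \prod_{l\in A}f(l)\approx\bar f^{\,h}.$$

Take $f(l)=\prod_{j\in I}r_{lj}$, with $f=0$ on $I$. Then $\bar f=1+O(n^{-1/3})$, which gives the first assertion.

For the second, multiply $f(l)$ by $r_{lj}^s$, where $j\in I$ and $0<s<1$. By proposition 1, the new mean is at most $\exp[sD+s^2/\lambda]+O(n^{-1/3})$. The contribution of the sets with $W_A(j)>\tau/k$ is therefore at most

$$2(\tau/k)^{-s}\exp\big[h(sD+s^2/\lambda)\big]=n^{-s\varepsilon+s^2\rho/b+o(1)}.$$

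For small $s$ the exponent is negative. □

**Proposition 4.** *With exactly $M$ memories, (3.3) holds for all $J$ with probability tending to one.*

*Proof.* Call two memories *adjacent* if they share a pair. We first show that every set $\Sigma$ of $s\le M/2$ memories has at least $s/2$ neighbours outside it. Put $\sigma=s/M$.

An *incidence* is a couple $(\mu,e)$ with $e\subset\xi^\mu$. With probability tending to one, all $c_e\le\Lambda$, and only a fraction $o(k^{-10})$ of the incidences have $c_e>\lambda\sqrt k$. The latter follows from the binomial tail bound and Markov's inequality. Assume both properties.

Let $E$ be a set of pairs covered by members of $\Sigma$, with maximum degree $d$. The number of pairs of $E$ in a uniform $k$-set has mean $m=|E|\lambda/M$ and second moment at most $m(1+2dk/n+m)$. A uniform $k$-set therefore contains no pair of $E$ with probability at most $1/(1+y)$, where

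$$y=\frac{m}{1+2dk/n}.$$

We choose $E$ so that $y/(\sigma\ln(e/\sigma))\to\infty$, uniformly in $\Sigma$.

*Case $\sigma\ge k^{-10}$.* Take all covered pairs. At least half of the incidences of $\Sigma$ have $c_e\le\lambda\sqrt k$, so $|E|\ge s\binom k2/(2\lambda\sqrt k)$. Hence $y\ge\sigma\sqrt k/10$, while $\ln(e/\sigma)=O(\ln k)$.

*Case $\sigma<k^{-10}$.* Call a neuron *heavy* if it lies in more than $n/k^2$ members of $\Sigma$. There are at most $sk^3/n$ heavy neurons. Their pairs carry at most $\Lambda(sk^3/n)^2=o(s)$ incidences. So at least half of the members of $\Sigma$ contain at most one heavy neuron. Let $E$ consist of the covered pairs without a heavy neuron. Then $d\le n/k$ and $|E|\ge s\binom{k-1}2/(2\Lambda)$. Hence $y$ is at least a constant times $\sigma k\sqrt{\ln k}$, while $\ln(e/\sigma)=O(\ln n)=O(k)$.

In both cases, since $\sigma\ln(e/\sigma)\le1$, a uniform $k$-set is non-adjacent to $\Sigma$ with probability at most $\exp[-20\sigma\ln(e/\sigma)]$.

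This last property depends only on the members of $\Sigma$. Condition on members for which it holds; the other memories remain independent and uniform. If fewer than $s/2$ of them are neighbours, then deleting a suitable set of $\lfloor s/2\rfloor$ of them leaves only non-neighbours, at least $M/4$ in number. This has probability at most $(e/\sigma)^{s}(e/\sigma)^{-5s}$. There are at most $(e/\sigma)^s$ choices of $\Sigma$, and

$$\sum_{1\le s\le M/2}\Big(\frac{s}{eM}\Big)^{3s}\to0.$$

The assertion on neighbours follows.

Now let $J$ be arbitrary. Let $h_\mu$ be its value on some pair of $\xi^\mu$, and let $t$ be a median of the $h_\mu$. Apply the neighbour bound to the smaller side of each level set of $h$, and integrate over the level. This gives

$$\sum_\mu|h_\mu-t|\le2\sum_{\mu\sim\nu}|h_\mu-h_\nu|\le2\sum_{\mu\sim\nu}\big(\operatorname{osc}(\xi^\mu)+\operatorname{osc}(\xi^\nu)\big)\le k^2\Lambda\sum_\mu\operatorname{osc}(\xi^\mu),$$

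because a memory has at most $\binom k2\Lambda$ neighbours. Finally,

$$\sum_ec_e|J_e-t|\le\binom k2\sum_\mu\big(|h_\mu-t|+\operatorname{osc}(\xi^\mu)\big),$$

which proves (3.3). □
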